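# The Limits of Compute-and-Forward without Transmitter Channel Knowledge: A Converse for Arbitrary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compute-and-forward lets a receiver decode a finite-field linear combination of messages instead of the messages themselves. This paper bounds what can be gained in this way over a Gaussian multiple-access channel whose matrix is constant during the block and unknown to the transmitters. The codebooks, the field, and the embedding of the messages into it are arbitrary but fixed by the encoders. The receiver may adapt its coefficients to the channel. We show that, outside a code-dependent set of channels of arbitrarily small fixed probability, every message involved in a decodable combination is itself determined by the channel output up to $O(\log\log P)$ bits per channel use, where $P$ is the largest power. Consequently, with $L$ transmitters, $N$ receive antennas, any fading density, and any outage probability in $(0,1)$, computing combinations that involve all the messages has exactly $\min(1,N/L)$ degrees of freedom. We also answer a question of Niesen and Whiting for linear schemes with a bounded number of submessages: without transmitter channel knowledge, single-antenna relays attain only one degree of freedom in total. The main tool is a Kakeya-type entropy inequality whose loss per channel use does not depend on the blocklength.

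## I. Introduction

Suppose that $L$ transmitters share a Gaussian channel and that a receiver wants a linear combination of their messages. If the channel gains are integers, the compute-and-forward strategy of Nazer and Gastpar [2] delivers such a combination at nearly the single-user rate $\frac12\log P$. A single-antenna receiver that decodes every message supports only about $1/L$ of this rate. The same gain is available for arbitrary nonzero channel gains if the transmitters know them and can invert them.

Much of the appeal of compute-and-forward, however, is that it needs no channel state information at the transmitters (CSIT). Nazer, Cadambe, Ntranos, and Caire [1] build this into their definition of a *computation rate region*: one set of encoders must serve every channel matrix, and the receiver chooses the coefficients. They give achievable regions for unequal powers, multiple antennas, and multiple combinations. This raises the question of how large such a region can be.

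For the standard nested lattice codes, the gain in degrees of freedom disappears on almost every channel, because real gains are poorly approximated by integers [3], [4]. This might be a defect of those codes. Indeed, Niesen and Whiting [3] removed the loss with a different construction that uses CSIT. They asked whether the lattice scheme is optimal in degrees of freedom when CSIT is excluded [3, Remark 1].

The main contribution of this paper is a converse for *all* encoders in the setting of [1], where each encoder fixes the finite-field vector that represents its message. On most channels, computing combinations that involve all the users is possible only within $O(\log\log P)$ bits of the multiple-access capacity region. Decoding every message attains that region, so the bound is tight up to this term. The constant-size gains of lattice codes remain possible, as do larger gains on a small set of channels.

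### A. Related Work

The upper bound of [2] reveals all messages but one to the receiver, so it allows one degree of freedom per user. For $K$ transmitters and $K$ relays, Niesen and Whiting [3] showed that the lattice scheme has at most $2/(1+1/K)$ degrees of freedom in total, while $K$ are achievable with CSIT. Ordentlich, Erez, and Nazer [4] sharpened the lattice value to $1/K$ per combination. Simultaneous decoding enlarges the achievable regions [5], and converses are known for certain random linear ensembles [6]. These results do not constrain other codes.

The aligned-images method of Davoodi and Jafar [7] does apply to arbitrary codes, and has shown that several gains of structured coding vanish under channel uncertainty [8]. It requires fresh randomness in the channel as the block proceeds. Here a single matrix persists for the whole block. Moreover, uncertainty over finitely many constant matrices does not in general prevent alignment [9].

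A constant channel leads to a problem of Kakeya type. Our proof of the required estimate follows the outline of Dvir's polynomial method [10] and was suggested by Arsovski's $p$-adic argument [11]. We replace polynomials with Alesker's quaternionic plurisubharmonic functions [14], [15] and use a capacity argument in the style of Bedford and Taylor [18]. The passage from sets to entropy is a device of Ruzsa [19]. Our treatment of channel-dependent coefficients is modeled on the nondivergence argument of Kleinbock and Margulis [20].

The Kakeya conjecture was proved in three dimensions by Wang and Zahl [12]. As reported in [13], it follows in all dimensions from a 2026 OpenAI manuscript on local smoothing. We have not seen that manuscript, do not use it, and claim no priority for the Kakeya-type consequences of our Lemma 1. We need explicit dependence on the dimension, because the blocklength grows while the power stays fixed.

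### B. Paper Organization

Section II states the problem and Section III the results. Section IV proves the entropy inequality. Sections V and VI prove the two main theorems. The corollaries are proved in the Appendix.

## II. Problem Statement

### A. Notation

Logarithms are to base 2, and $\ln$ is the natural logarithm. We write $H(\cdot)$ for entropy, $\#$ for cardinality, and $\lfloor\cdot\rfloor$ for coordinatewise rounding down. The letter $C$ denotes a positive absolute constant that may change between occurrences.

### B. Channel Model

There are $L$ single-antenna transmitters. Transmitter $\ell$ sends $\mathbf x_\ell\in\mathbb R^n$ with $\mathbb E\|\mathbf x_\ell\|^2\le nP_\ell$. Throughout, $P\ge\max(4,P_1,\dots,P_L)$. A receiver with $N$ antennas observes
$$\mathbf Y_{\mathbf H}=\mathbf H\mathbf X+\mathbf Z,\qquad \mathbf X=[\mathbf x_1\ \cdots\ \mathbf x_L]^{\mathsf T},$$
where $\mathbf Z$ has i.i.d. $\mathcal N(0,1)$ entries. Only the receiver knows $\mathbf H$.

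Let $\mu$ be the uniform probability measure on $\mathcal H=[-1,1]^{N\times L}$. A larger range of gains is handled by rescaling the inputs. For a set $\mathcal U$ of users, let $\mathbf H_{\mathcal U}$ hold the corresponding columns, let $\mathbf P_{\mathcal U}$ be the diagonal matrix of their powers, and put
$$C_{\mathcal U}(\mathbf H)=\tfrac12\log\det\big(\mathbf I+\mathbf H_{\mathcal U}\mathbf P_{\mathcal U}\mathbf H_{\mathcal U}^{\mathsf T}\big).$$
The multiple-access capacity region is given by $\sum_{\ell\in\mathcal U}R_\ell\le C_{\mathcal U}(\mathbf H)$ for all $\mathcal U$.

### C. High-Level Overview

The proof has three steps.

First, for any input distribution, a typical channel in a cube conveys almost as much information as the best channel in that cube. It follows that the equivocation of any fixed function of the messages is nearly constant on most of the cube.

Second, a combination that is decodable on a small patch of channels is therefore nearly decodable on a much larger patch. If neighboring patches use different combinations, the receiver nearly decodes both. The dimension can increase in this way at most $L$ times, so one fixed space of combinations accounts for most channels.

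Third, for a fixed combination, we compare a typical channel with one in which a transmitter is switched off. This shows that the transmitter's own message is nearly decodable.

### D. Formal Problem Statement

**Definition 1 (Code).** The messages $W_1,\dots,W_L$ are independent and uniform on finite sets. Write $W=(W_1,\dots,W_L)$ and $R_\ell=H(W_\ell)/n$. A *code* consists of a finite field $\mathbb F$ and, for each $\ell$,

- an arbitrary encoder $W_\ell\mapsto\mathbf x_\ell$ that meets the power constraint, and
- an arbitrary injective labeling $W_\ell\mapsto\tilde{\mathbf w}_\ell\in\mathbb F^k$, with the same $k$ for all users.

**Definition 2 (Computable Combinations).** For $\mathbf q\in\mathbb F^L$, let $\mathbf u_{\mathbf q}=\bigoplus_\ell q_\ell\tilde{\mathbf w}_\ell$. This combination *involves* user $\ell$ if $q_\ell\ne0$. We call $\mathbf q$ *computable at* $\mathbf H$ if
$$H(\mathbf u_{\mathbf q}\mid\mathbf Y_{\mathbf H})\le n.$$

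This requirement is weaker than reliable decoding. By Fano's inequality, it holds whenever $n\ge2$ and $\mathbf u_{\mathbf q}$ can be decoded with error probability at most $1/(2\sum_\ell R_\ell)$.

**Remark 1.** In [1], $\tilde{\mathbf w}_\ell$ consists of the message, some zeros, and some "don't care" entries. Once the dithers are fixed, the schemes of [1] make it an injective function of the message, so they satisfy Definition 1. We always require the encoder to determine this representative. If the receiver could fill in the "don't care" entries freely, a user whose signal levels lay within another user's "don't care" entries could remain silent.

## III. Main Results

The results can be summarized as follows.

- **Single Receiver:** Theorem 1 shows that a receiver that computes a combination nearly decodes the messages in it.
- **Computation Rates:** Corollary 1 bounds the computation rate regions of [1]. Corollary 2 determines the symmetric outage computation capacity up to $O(\log\log P)$.
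- **Multiple Receivers:** Theorem 2 bounds the sum rate of a layer of relays, allowing a bounded number of submessages.

### A. Single Receiver

**Theorem 1.** *There is a constant $c=c(L,N)$ with the following property. Let $0<\gamma\le\frac12$ and*
$$\Delta=c\left(\log\log P+\log\frac1\gamma\right).\tag{1}$$
*For every code, there are a set of users $\mathcal S$ and a set $\mathcal B\subset\mathcal H$ with $\mu(\mathcal B)\le\gamma$ such that, for every $\mathbf H\in\mathcal H\setminus\mathcal B$:*

*(a) every combination computable at $\mathbf H$ involves only users in $\mathcal S$;*

*(b) $H(W_{\mathcal S}\mid\mathbf Y_{\mathbf H})\le n\Delta$.*

*In particular, if each user in $\mathcal U$ is involved in some combination computable at such an $\mathbf H$, then*
$$\sum_{\ell\in\mathcal U}R_\ell\le C_{\mathcal U}(\mathbf H)+\Delta.\tag{2}$$

The proof is in Section VI. The constant does not depend on the blocklength, the field, the rates, or the powers.

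**Example 1.** An exceptional set is unavoidable. With equal powers and $\mathbf H=[1\ \cdots\ 1]$, lattice codes compute the sum at rate $\frac12\log(1/L+P)$ [2]. For $L\ge2$ this violates (2) at large $P$. Rescaling the codebooks moves this favorable channel elsewhere, so $\mathcal B$ must depend on the code.

### B. Computation Rates

**Corollary 1.** *Let $\mathcal R_{\rm comp}(\mathbf H,\mathbf A)$ be a computation rate region in the sense of [1], achieved by codes that satisfy Definition 1 and whose prime field size tends to infinity. Fix a rate tuple and $0<\gamma\le\frac12$. Outside a set of $\mathbf H\in\mathcal H$ of $\mu$-probability at most $\gamma$, the following holds. If the tuple lies in $\mathcal R_{\rm comp}(\mathbf H,\mathbf A)$ for some integer matrix $\mathbf A$ with no zero column, then it satisfies (2) for every $\mathcal U$.*

Now let all powers equal $P$. Draw $\mathbf H$ from any fixed distribution $\nu$ with a density on $\mathbb R^{N\times L}$, and fix $0<\alpha<1$. Define $C_\alpha(P)$ as the supremum of the rates $R$ with the following property. For every $\delta>0$ there are arbitrarily long codes, with $\lceil2^{nR}\rceil$ messages per user, that succeed with $\nu$-probability at least $\alpha$. Success at $\mathbf H$ means that the receiver decodes, with error probability at most $\delta$, combinations of its choice that together involve every user.

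**Corollary 2.** *There is a constant $c'=c'(L,N,\nu,\alpha)$ such that, for $P\ge4$,*
$$-c'\le C_\alpha(P)-\min\Big(1,\frac NL\Big)\cdot\frac12\log P\le c'\log\log P.$$

**Remark 2.** The density may be concentrated in a small ball. Hence a channel estimate of fixed accuracy at the transmitters does not increase the degrees of freedom. Neither does accepting an outage probability close to one.

### C. Multiple Receivers

The scheme of [3] splits each message into submessages and gives each its own coefficient. To cover this, let a code come with a *dictionary* of $r$ arbitrary functions $\phi_1(W),\dots,\phi_r(W)\in\mathbb F^k$, chosen without knowledge of the channel. For $\mathbf q\in\mathbb F^r$, put $\mathbf u_{\mathbf q}=\bigoplus_iq_i\phi_i(W)$ and define computability as before. Using $M$ submessages per user corresponds to $r=LM$.

**Theorem 2.** *Let $0<\gamma\le\frac12$, and define $\Delta$ by (1) with a suitable constant $c=c(L,N,r)$. Consider a code with a dictionary of size $r$, and $K$ relays whose channel matrices each have law $\mu$. Suppose that, with probability greater than $K\gamma$, the combinations computable at the relays together determine $W$. Then*
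$$\sum_{\ell=1}^LR_\ell\le\frac N2\log(1+LP)+\Delta.$$

The proof is in Section V.

**Remark 3.** Take $N=1$ and $L=K$. With CSIT, the scheme of [3] comes arbitrarily close to $K$ degrees of freedom using a number of submessages that does not grow with $P$. Without CSIT, Theorem 2 limits every scheme with a bounded dictionary to one degree of freedom, which the lattice scheme attains [4]. This answers the question of [3] for that class. The formulation in [3] also allows arbitrary channel-dependent functions, and we make no claim about those.

## IV. Entropy along a Line of Channels

### A. Quaternionic Plurisubharmonic Functions

Let $\mathbb H$ denote the quaternions and identify $\mathbb H^m$ with $\mathbb R^{4m}$. For a smooth real function $g$, let $\mathsf Lg(\xi)$ be the symmetric $4m\times4m$ matrix of the quadratic form
$$w\mapsto\sum_{e\in\{1,\mathrm i,\mathrm j,\mathrm k\}}(we)^{\mathsf T}\,\nabla^2g(\xi)\,(we).$$
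This form is the Laplacian of $\tau\mapsto g(\xi+w\tau)$ at $\tau=0$, where $\tau\in\mathbb H$. The function $g$ is *plurisubharmonic* (psh) if $\mathsf Lg\succeq0$ everywhere. In that case $\tau\mapsto g(\xi+w\tau)$ is subharmonic. For psh $g$, define
$$\mathrm{MA}(g)=(\det\mathsf Lg)^{1/4}.$$
This is the quaternionic Monge–Ampère operator, that is, the Moore determinant of the quaternionic Hessian [14]. We use two published results. In both, $\Omega\subset\mathbb H^m$ is a Euclidean ball.

**Theorem 3 (Dirichlet Problem [15]; see also [16]).** *If $f\in C^\infty(\bar\Omega)$ is positive, there is a psh function $g\in C^\infty(\bar\Omega)$ with $\mathrm{MA}(g)=f$ and $g=0$ on $\partial\Omega$.*

**Theorem 4 (Comparison Principle [17]).** *If $g,v\in C^\infty(\bar\Omega)$ are psh and $g\ge v$ on $\partial\Omega$, then*
$$\int_{\{g<v\}}\mathrm{MA}(v)\le\int_{\{g<v\}}\mathrm{MA}(g).$$

We also need two standard computations. If $v(\xi)=\sum_av_a(\xi_a)$ with each $v_a$ subharmonic on $\mathbb H$, then $\mathsf Lv$ is block diagonal. Its $a$th block is the Laplacian of $v_a$ times $\mathbf I_4$. So $v$ is psh and $\mathrm{MA}(v)$ is the product of these Laplacians.

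Next, let $s=\|\xi-z\|^2$. For a function $\varphi(s)$, the matrix $\mathsf L\varphi$ has eigenvalue $8\varphi'+4s\varphi''$ with multiplicity $4$ and eigenvalue $8\varphi'$ with multiplicity $4m-4$. Hence
$$\varphi_z(\xi)=-\frac{\varepsilon^2}{\varepsilon^2+\|\xi-z\|^2}$$
is psh, and
$$\mathrm{MA}(\varphi_z)=\frac{8^m\varepsilon^{2m+2}}{(\varepsilon^2+s)^{2m+1}},\qquad\int_{\mathbb H^m}\mathrm{MA}(\varphi_z)=\frac{(8\pi^2\varepsilon^2)^m}{(2m)!}.\tag{3}$$

### B. A Counting Inequality

**Lemma 1.** *Let $\rho\ge2$ and let $\mathcal T\subset[0,1]$ have Lebesgue measure at least $\beta>0$. Let $\mathcal E,\mathcal K\subset\mathbb Z^m$ be finite. Suppose that each $e\in\mathcal E$ satisfies $\|e\|\le\rho\sqrt m$ and has an associated $w\in\mathbb R^m$ with $\|w\|\le\rho\sqrt m$ and*
$$\operatorname{dist}(e+tw,\mathcal K)\le3\sqrt m\quad\text{for all }t\in\mathcal T.$$
*Then $\#\mathcal E\le\big(C(\ln\rho)^2/\beta\big)^m\,\#\mathcal K$.*

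*Proof.* We may assume that $\mathcal E$ is nonempty and $\mathcal T$ is closed. After deleting unused points, $\mathcal K$ lies in the ball of radius $4\rho\sqrt m$. Write points of $\mathbb H^m$ as $x+y\mathrm i+\zeta\mathrm j$, with $x,y\in\mathbb R^m$ and $\zeta\in\mathbb C^m$.

*Step 1: An auxiliary function.* Let
$$\mathcal K'=\{x+y\mathrm i:\ x\in\mathcal K,\ y\in\mathbb Z^m,\ \|y\|\le3\rho\sqrt m\}.$$
Comparing the number of integer points with the volume of a ball gives $\#\mathcal K'\le(C\rho)^m\#\mathcal K$. Points of $\mathcal K'$ have norm at most $5\rho\sqrt m$.

Let $\Omega$ be the ball of radius $20\rho\sqrt m$ about the origin and set $\varepsilon=5\sqrt m$. By Theorem 3 there is a smooth psh $g$ that vanishes on $\partial\Omega$ and satisfies $\mathrm{MA}(g)=\sum_{z\in\mathcal K'}\mathrm{MA}(\varphi_z)$. It is subharmonic, so $g\le0$. By (3) and Stirling's bound,
$$\int_\Omega\mathrm{MA}(g)\le(C\rho/m)^m\,\#\mathcal K.\tag{4}$$

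Fix $z\in\mathcal K'$. At an interior maximum of $g-\varphi_z$ we would have $0\preceq\mathsf Lg\preceq\mathsf L\varphi_z$. This contradicts $\mathrm{MA}(g)>\mathrm{MA}(\varphi_z)$, so the maximum lies on $\partial\Omega$. There $\|\xi-z\|\ge6\varepsilon$, and therefore $g\le\varphi_z+\frac1{37}$ throughout $\Omega$. It follows that
$$g(\xi)\le-\tfrac13\quad\text{whenever }\operatorname{dist}(\xi,\mathcal K')\le\varepsilon.\tag{5}$$

*Step 2: Propagation along lines.* Let $\mathcal E'$ consist of the points $x+y\mathrm i+\zeta\mathrm j$ with
$$x\in\mathcal E+[0,1)^m,\qquad y\in[0,\rho]^m,\qquad\max_a|\zeta_a|\le1.$$
Its volume is $(\pi\rho)^m\#\mathcal E$, and its points have norm at most $2\rho\sqrt m$. Fix $\xi\in\mathcal E'$ and let $w$ be associated with $\lfloor x\rfloor$. The function $G(\tau)=g(\xi+w\tau)$ is subharmonic and nonpositive on the ball $|\tau|\le10$ in $\mathbb R^4$. Define
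$$\Gamma=\{t+s\mathrm i+\omega\mathrm j:\ t\in\mathcal T,\ s\in[0,1],\ \omega\in\mathbb C,\ |\omega|\le1/\rho\}.$$
For $\tau\in\Gamma$,
$$\xi+w\tau=(x+tw)+(y+sw)\mathrm i+(\zeta+\omega w)\mathrm j.$$
The first component is within $4\sqrt m$ of $\mathcal K$. The second is within $\sqrt m$ of an integer vector of norm at most $3\rho\sqrt m$. The third has norm at most $2\sqrt m$. Since $16+1+4<25$, (5) gives $G\le-\frac13$ on $\Gamma$.

Let $V(\tau)$ be the average of $|\tau-\tau'|^{-2}$ over $\tau'\in\Gamma$. This Newtonian potential is continuous, and it is harmonic off $\Gamma$. Integrate first over $(t,s)$, and bound each planar integral by the integral over a disc centered at the singularity. This gives
$$V_{\max}:=\sup V\le\frac{\rho^2}{\pi\beta}\int_{|\omega|\le1/\rho}\pi\ln\big(1+|\omega|^{-2}\big)\,d\omega\le\frac{C\ln\rho}{\beta}.$$
Points of $\Gamma$ have modulus at most $\frac32$. So $V(0)\ge\frac13$, and $V\le\frac1{64}$ on the sphere $|\tau|=10$. The function
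$$G+\frac{V-1/64}{3V_{\max}}$$
is subharmonic off $\Gamma$, and nonpositive on $\Gamma$ and on that sphere. By the maximum principle it is nonpositive at $0$, so $G(0)\le-1/(10V_{\max})$. We conclude that
$$g<-\lambda\ \text{ on }\mathcal E',\qquad\text{where }\lambda=\frac{\beta}{C\ln\rho}.\tag{6}$$

*Step 3: Comparison.* Put $\kappa=\ln(1+400\rho^2)$ and
$$v(\xi)=-\lambda+\frac{\lambda}{m\kappa}\sum_{a=1}^m\ln(1+|\zeta_a|^2).$$
By Jensen's inequality, $-\lambda\le v\le0$ on $\bar\Omega$. Hence $g\ge v$ on $\partial\Omega$, and (6) shows that $\mathcal E'\subset\{g<v\}$.

The Laplacian of $\ln(1+|\zeta_a|^2)$ is $4/(1+|\zeta_a|^2)^2$. It is positive, and it is at least $1$ when $|\zeta_a|\le1$. So $v$ is psh and $\mathrm{MA}(v)\ge(\lambda/(m\kappa))^m$ on $\mathcal E'$. Theorem 4 and (4) give
$$\Big(\frac{\pi\rho\lambda}{m\kappa}\Big)^m\#\mathcal E\le\Big(\frac{C\rho}m\Big)^m\#\mathcal K.$$
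Since $\kappa/\lambda\le C(\ln\rho)^2/\beta$, the lemma follows. ∎

### C. From Counting to Entropy

**Lemma 2.** *Let $\rho,\mathcal T,\beta$ be as in Lemma 1. Let $(U,A,B)$ take finitely many values, with $A,B\in\mathbb R^d$ and $\mathbb E\|A\|^2,\mathbb E\|B\|^2\le d\rho^2/8$. Let $Z$ be an independent standard Gaussian vector and put $F(t)=I(A,B;A+tB+Z\mid U)$. Then, for an absolute constant $C_1\ge4$,*
$$F(0)\le\sup_{t\in\mathcal T}F(t)+d\log\frac{C_1(\ln\rho)^2}{\beta}.$$

*Proof.* For any finitely valued $X\in\mathbb R^d$ with $(U,X)$ independent of $Z$,
$$\big|I(X;X+Z\mid U)-H(\lfloor X\rfloor\mid U)\big|\le Cd.\tag{7}$$
One direction holds because $I(X;X+Z\mid\lfloor X\rfloor,U)\le d/2$. For the other, each coordinate of $\lfloor X\rfloor-\lfloor X+Z\rfloor$ is an integer with mean absolute value at most $2$. Thus $H(\lfloor X\rfloor\mid X+Z)\le Cd$.

Choose $t_1,\dots,t_J\in\mathcal T$ such that every point of $\mathcal T$ is within $1/\rho$ of one of them, and let $t_0=0$. Put $X_i=\lfloor A+t_iB\rfloor$ and $h_i=H(X_i\mid U)$.

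Fix $\eta>0$. Take $b$ independent copies of all the variables, denote their concatenations by a superscript $b$, and let $m=bd$. For large $b$, the law of large numbers shows that the following event has probability at least $\frac12$:
$$\|A^b\|,\|B^b\|\le\tfrac12\rho\sqrt m,\qquad\big|\log p(X_i^b\mid U^b)+bh_i\big|\le b\eta\quad(0\le i\le J).$$
Fix a value of $U^b$ given which this event has probability at least $\frac12$. On this event, let $\mathcal E$ be the set of values of $X_0^b$, and let $\mathcal K$ be the set of values of $X_1^b,\dots,X_J^b$. Then
$$\#\mathcal E\ge\tfrac12\,2^{b(h_0-\eta)},\qquad\#\mathcal K\le J\,2^{b(\max_{i\ge1}h_i+\eta)}.$$

Each $e\in\mathcal E$ has norm at most $\rho\sqrt m$. Choose an outcome in the event that produces $e$, and set $w=B^b$. If $|t-t_i|\le1/\rho$, then $e+tw$ differs from $X_i^b$ by two rounding errors and $(t-t_i)w$. The distance is therefore at most $3\sqrt m$.

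Apply Lemma 1, take logarithms, and divide by $b$. Letting $b\to\infty$ and then $\eta\to0$ gives
$$h_0\le\max_{i\ge1}h_i+d\log\big(C(\ln\rho)^2/\beta\big).$$
Together with (7), this proves the lemma. ∎

### D. Concentration of the Equivocation

Fix a code. For any function $U$ of the messages, define
$$f(\mathbf H)=\tfrac1nI(W;\mathbf Y_{\mathbf H}),\qquad f_U(\mathbf H)=\tfrac1nI(W;\mathbf Y_{\mathbf H}\mid U).$$
Both are continuous in $\mathbf H$. By the chain rule, the normalized equivocation is
$$e_U(\mathbf H):=\tfrac1nH(U\mid\mathb Y_{\mathbf H})=\tfrac1nH(U)-f(\mathbf H)+f_U(\mathbf H).\tag{8}$$
For a closed cube $\mathcal I\subset\mathcal H$, define
$$e_U[\mathcal I]=\tfrac1nH(U)-\max_{\mathcal I}f+\max_{\mathcal I}f_U.$$
Let $D=NL$ and $\rho=\sqrt{32L^2P}$. For $0<\theta<\frac14$, put
$$\Lambda=N\log\frac{C_1D(\ln\rho)^2}{\theta}.\tag{9}$$

**Lemma 3.** *For every $U$ and $\mathcal I$, we have $|e_U(\mathbf H)-e_U[\mathcal I]|\le\Lambda$ outside a fraction $2\theta$ of $\mathcal I$. In particular, if $e_U\le T$ on more than a fraction $2\theta$ of $\mathcal I$, then $e_U[\mathcal I]\le T+\Lambda$, and $e_U\le T+2\Lambda$ outside a fraction $2\theta$ of $\mathcal I$.*

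*Proof.* Let $\mathbf H_0$ maximize $f_U$ on $\mathcal I$, and let $\mathcal A\subset\mathcal I$ have relative measure at least $\theta$. We use the segment argument of Brudnyi and Ganzburg [21].

A uniform point of $\mathcal I$ can be written as $\mathbf H_0+t(\mathbf H_1-\mathbf H_0)$, where $\mathbf H_1\in\partial\mathcal I$ is random and $t\in[0,1]$ is independent with density $Dt^{D-1}\le D$. So for some $\mathbf H_1$, the set $\mathcal T$ of parameters $t$ that land in $\mathcal A$ has measure at least $\theta/D$.

Apply Lemma 2 with $A=\mathbf H_0\mathbf X$, $B=(\mathbf H_1-\mathbf H_0)\mathbf X$, and $d=Nn$. Both second moments are at most $4L^2Pd=d\rho^2/8$. We obtain
$$\max_{\mathcal I}f_U\le\sup_{\mathcal A}f_U+\Lambda.$$
Since $\mathcal A$ was arbitrary, $f_U\ge\max_{\mathcal I}f_U-\Lambda$ outside a fraction $\theta$ of $\mathcal I$. The same holds for $f$, by taking $U$ constant. Outside the two exceptional sets,
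$$e_U(\mathbf H)-e_U[\mathcal I]=\big(\max_{\mathcal I}f-f(\mathbf H)\big)-\big(\max_{\mathcal I}f_U-f_U(\mathbf H)\big)$$
is a difference of two numbers in $[0,\Lambda]$. ∎

## V. Channel-Dependent Coefficients: Proof of Theorem 2

Fix a dictionary of size $r$. The setting of Theorem 1 is the case $r=L$ and $\phi_\ell=\tilde{\mathbf w}_\ell$.

For a subspace $Q\subset\mathbb F^r$, write $e_Q$ for the normalized equivocation of $(\mathbf u_{\mathbf q})_{\mathbf q\in Q}$. Write $e_{\mathbf q}$ for that of $\mathbf u_{\mathbf q}$. The function $e_Q$ increases with $Q$, and
$$e_{Q+Q'}\le e_Q+e_{Q'}.\tag{10}$$

Set $T_1=1$ and $T_{s+1}=2T_s+2\Lambda$, so that $T_r+2\Lambda=2^{r-1}(1+2\Lambda)$. Call $\mathbf q$ *persistent* if $\mu\{e_{\mathbf q}\le T_r\}>2\theta$. Let $Q_*$ be the span of the persistent vectors.

**Lemma 4.** *The set of $\mathbf H\in\mathcal H$ at which some $\mathbf q\notin Q_*$ is computable has probability at most $r(2^{D+1}+2)\theta$.*

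*Proof.* For $s\ge1$, let $\mathcal G_s$ be the set of $\mathbf H$ at which $e_Q(\mathbf H)\le T_s$ for some $s$-dimensional subspace $Q\not\subset Q_*$. The set in the lemma is $\mathcal G_1$, and $\mathcal G_{r+1}$ is empty. It therefore suffices to show that, for each $s\le r$, the set $\mathcal F=\mathcal G_s\setminus\mathcal G_{s+1}$ has probability at most $(2^{D+1}+2)\theta$.

The set $\mathcal F$ is the finite union of the sets $\mathcal F_Q=\mathcal F\cap\{e_Q\le T_s\}$ over the $s$-dimensional subspaces $Q\not\subset Q_*$. Each such $Q$ contains a vector that is not persistent, so $\mu(\mathcal F_Q)\le2\theta$.

Fix $Q$, and consider the maximal dyadic subcubes of $\mathcal H$ in which $\mathcal F_Q$ has density greater than $2\theta$. By the Lebesgue density theorem, they cover almost all of $\mathcal F_Q$. None of them is $\mathcal H$ itself. So each such cube $\mathcal I$ has a parent in which the density is at most $2\theta$, and the density of $\mathcal F_Q$ in $\mathcal I$ is at most $2^{D+1}\theta$.

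By Lemma 3, $e_Q\le T_s+2\Lambda$ outside a fraction $2\theta$ of $\mathcal I$. Suppose that a point $\mathbf H$ satisfies this inequality and lies in $\mathcal F_{Q'}$ for some $Q'\ne Q$. Then (10) gives $e_{Q+Q'}(\mathbf H)\le T_{s+1}$. The space $Q+Q'$ has an $(s+1)$-dimensional subspace containing $Q$, so $\mathbf H\in\mathcal G_{s+1}$. This contradicts $\mathbf H\in\mathcal F$. Hence all of $\mathcal F$ has density at most $(2^{D+1}+2)\theta$ in $\mathcal I$.

Collect these cubes for all $Q$ and keep those that are maximal under inclusion. They have disjoint interiors and cover almost all of $\mathcal F$. Summing over them proves the bound. ∎

*Proof of Theorem 2.* Choose
$$\theta=\frac{\gamma}{r(2^{D+1}+4)}.\tag{11}$$
By (9), $r(T_r+2\Lambda)\le\Delta$ for a suitable $c(L,N,r)$.

Take a basis of $Q_*$ that consists of persistent vectors. Lemma 3 with $\mathcal I=\mathcal H$, together with (10), shows that $e_{Q_*}\le\Delta$ outside a set of probability $2r\theta$. The union of this set with the set in Lemma 4 has probability at most $\gamma$.

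By hypothesis, there is a realization in which all $K$ relays avoid this union and their computable combinations determine $W$. All these combinations have coefficient vectors in $Q_*$, so $(\mathbf u_{\mathbf q})_{\mathbf q\in Q_*}$ determines $W$. At the first relay's channel $\mathbf H$, we then have $H(W\mid\mathbf Y_{\mathbf H})\le n\Delta$. Therefore
$$\sum_\ell R_\ell\le f(\mathbf H)+\Delta\le\frac N2\log(1+LP)+\Delta.\qquad\blacksquare$$

## VI. From Combinations to Messages: Proof of Theorem 1

We return to $r=L$ and keep the choice (11).

**Lemma 5.** *If $q_j\ne0$, then $e_{W_j}[\mathcal H]\le e_{\mathbf q}[\mathcal H]$.*

*Proof.* The messages are independent. So $f_{W_j}(\mathbf H)$ equals $f$ evaluated at $\mathbf H$ with its $j$th column set to zero. Hence there is an $\mathbf H_0\in\mathcal H$ with zero $j$th column such that $f(\mathbf H_0)=\max_{\mathcal H}f_{W_j}$.

The output at $\mathbf H_0$ and the other messages are jointly independent of $W_j$. Given the other messages, $\mathbf u_{\mathbf q}$ is an injective function of $W_j$. Thus $e_{\mathbf q}(\mathbf H_0)\ge R_j$. Using (8),
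$$\begin{aligned}e_{\mathbf q}[\mathcal H]&\ge\tfrac1nH(\mathbf u_{\mathbf q})+f_{\mathbf u_{\mathbf q}}(\mathbf H_0)-\max_{\mathcal H}f\\&=e_{\mathbf q}(\mathbf H_0)+f(\mathbf H_0)-\max_{\mathcal H}f\\&\ge R_j+\max_{\mathcal H}f_{W_j}-\max_{\mathcal H}f=e_{W_j}[\mathcal H].\qquad\blacksquare\end{aligned}$$

*Proof of Theorem 1.* Let $\mathcal S$ be the set of users involved in some persistent vector. Every vector of $Q_*$ is supported on $\mathcal S$. So (a) holds outside the set in Lemma 4.

Let $j\in\mathcal S$ and choose a persistent $\mathbf q$ with $q_j\ne0$. Lemma 3 gives $e_{\mathbf q}[\mathcal H]\le T_L+\Lambda$. By Lemma 5, the same bound holds for $e_{W_j}[\mathcal H]$. By Lemma 3 again, $e_{W_j}\le T_L+2\Lambda$ outside a set of probability $2\theta$. Summing over $j\in\mathcal S$ proves (b) outside a set of probability $2L\theta$.

Let $\mathcal B$ be the union of the exceptional sets. By (11), $\mu(\mathcal B)\le\gamma$.

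For the last assertion, (a) gives $\mathcal U\subset\mathcal S$. Then (b) and the independence of the messages yield
$$n\sum_{\ell\in\mathcal U}R_\ell\le I(W_{\mathcal U};\mathbf Y_{\mathbf H}\mid W_{\mathcal U^c})+n\Delta\le nC_{\mathcal U}(\mathbf H)+n\Delta.$$
The second inequality is the usual Gaussian bound for independent inputs. ∎

## VII. Conclusions

When the channel is constant and unknown to the transmitters, no choice of codebooks makes computing a finite-field combination more than $O(\log\log P)$ bits easier than decoding its messages on most channels. The loss of degrees of freedom found for lattice codes in [3], [4] is therefore a property of the computation problem itself.

Two questions remain. The $\log\log P$ term comes from the logarithms in Lemma 1, and we do not know whether it can be replaced by a constant. Also, the constant in Theorem 2 grows exponentially with the dictionary size, so the theorem does not cover relays that choose among unrestricted functions.

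## Appendix: Proofs of the Corollaries

*Proof of Corollary 1.* Take a sequence of codes for the given tuple, with blocklength tending to infinity and with rate slack and error probability tending to zero. Suppose that $\mathbf H$ and $\mathbf A$ satisfy the hypothesis but (2) fails for some $\mathcal U$.

For all sufficiently late codes, no column of $\mathbf A$ vanishes modulo the field size. Each message is then decodable given the others, so the rates of the codes are bounded. Fano's inequality now shows that the rows of $\mathbf A$ are computable at $\mathbf H$. The rates of all late codes also violate (2).

Thus $\mathbf H$ lies in the exceptional set $\mathcal B$ of every sufficiently late code. By Fatou's lemma, the set of such $\mathbf H$ has probability at most $\gamma$. ∎

*Proof of Corollary 2.* For the upper bound, choose $b\ge1$ with $\nu(b\mathcal H)\ge1-\alpha/2$. By absolute continuity, there is a $\gamma\in(0,\frac12]$ such that $\nu(b\mathcal B)<\alpha/2$ whenever $\mu(\mathcal B)\le\gamma$.

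Take $\delta$ small enough that the decoded combinations are computable. Apply Theorem 1 to the code scaled by $b$, whose power is $b^2P$. Some successful channel lies in $b(\mathcal H\setminus\mathcal B)$. There, (2) for a single user and for all users gives
$$R\le\tfrac12\log(1+Nb^2P)+\Delta,\qquad LR\le\tfrac N2\log(1+Lb^2P)+\Delta.$$
Here $\Delta\le c''\log\log P$, with $c''$ depending only on $L,N,\nu,\alpha$.

For the lower bound, every $\mathbf H_{\mathcal U}$ has full rank almost surely. So there is a constant $c_0$ such that, with probability greater than $\alpha$,
$$C_{\mathcal U}(\mathbf H)\ge\tfrac12\min(\#\mathcal U,N)\log P-c_0\quad\text{for all }\mathcal U\text{ and }P.$$
On these channels, the symmetric rate $\frac12\min(1,N/L)\log P-c_0-1$, if positive, is interior to the multiple-access capacity region. Random Gaussian codebooks with joint decoding of all messages then have vanishing error probability on each such channel [22]. Averaging over the channel and the codebooks, and applying Markov's inequality, yields the required deterministic codes. ∎
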